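# Quadratic Chvátal Rank for a Matching Problem with Four Master/Slave Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural relaxation of the master/slave matching problem has Chvátal rank at most one if no component of the dependence digraph has more than two nodes. We construct bipartite graphs with $m$ edges on which four dependencies, forming a directed path, raise the rank to $\Omega(m^2)$, the largest order possible in the unit cube. On general graphs a single component with three nodes can force rank $\Omega(m^2/\sqrt{\log m})$. In both cases the known blossom-type inequalities and one branching step yield the integer hull.

## 1. Introduction

The linear relaxation of the matching problem is integral for bipartite graphs. For general graphs one round of Chvátal–Gomory cuts gives the matching polytope [E]. Hefner and Kleinschmidt [HK2] showed that one round is still enough when nodes are coupled in disjoint pairs, a situation which arises in manpower scheduling.

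In this paper we show that their result breaks down almost as badly as possible once three nodes are coupled. We begin with the definitions.

Let $G=(V,E)$ be a graph and let $D=(V,A)$ be a digraph, the *dependence digraph*. An *MS-matching* (master/slave matching) is a matching of $G$ which, for every arc $(u,v)\in A$, covers $v$ whenever it covers $u$. Connectivity of digraphs is meant in the weak sense, and $k(D)$ is the largest number of nodes in a component of $D$. In describing $D$ we list only its components with at least two nodes. If $G$ is bipartite, its color classes are called *workers* and *jobs*.

Write $\delta(v)$ for the set of edges at $v$, and put $x(F):=\sum_{e\in F}x_e$. We identify matchings with their incidence vectors. The MS-matchings are the integer points of the polytope $P(G,D)$ given by

$$x_e\ge 0\quad\text{for all } e\in E,\tag{1}$$

$$x(\delta(v))\le 1\quad\text{for all } v\in V,\tag{2}$$

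$$x(\delta(u))\le x(\delta(v))\quad\text{for all }(u,v)\in A.\tag{3}$$

Their convex hull is denoted by $MSM(G,D)$.

The *Chvátal closure* $P'$ of a rational polytope $P$ consists of the points $x$ with $cx\ge\lceil\min_{y\in P}cy\rceil$ for all integer vectors $c$. Put $P^{(0)}:=P$ and $P^{(t+1)}:=(P^{(t)})'$. The *Chvátal rank* $\operatorname{rk}P$ is the least $t$ for which $P^{(t)}$ equals the convex hull $P_I$ of the integer points of $P$. Logarithms are to base 2.

The following results are known.

**Theorem 1.**

- (i) *If $k(D)\le2$, then $P(G,D)'=MSM(G,D)$. The cuts needed are the MS-blossom inequalities* [HK2].
- (ii) *Finding an MS-matching of maximum weight is NP-hard for $k(D)=3$* (see [HK1], [HK2]).
- (iii) *Polytopes in $[0,1]^m$ have rank $O(m^2\log m)$* [ES], *and even $O(m^2)$* [DP].
- (iv) *Some polytopes in $[0,1]^m$ have rank $\Omega(m^2)$* [RS].

Statement (ii) is no obstacle to extending (i) to digraphs with a bounded number of arcs, since the problem then reduces to a bounded number of ordinary matching problems. There is even some encouragement: Walter [W] found a blossom-type description for bipartite matchings with one linearized product of two edge variables.

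We prove that such an extension is impossible. A directed path with four arcs can force rank $\Omega(m^2)$ on a bipartite graph with $m$ edges, which is optimal by (iii). Any single component with at least three nodes can force rank $\Omega(m^2/\sqrt{\log m})$ on a general graph.

The closest earlier result is (iv). The polytopes of Rothvoß and Sanità are convex hulls of a fractional point and a knapsack polytope with exponentially large coefficients. The bounds for classical combinatorial relaxations in [CCH] do not exceed the dimension. Nägele, Nöbel and Zenklusen [NNZ] exhibit facets with linearly growing coefficients for a tractable matching problem, whose parity constraint involves an unbounded number of edges. Our polytopes have descriptions with $O(m)$ nonzero coefficients, all $\pm1$. For the path and for a component with three nodes, a single split disjunction gives the integer hull once the MS-blossom inequalities are added. We know of no published superlinear rank bound for polytopes with either property.

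From [RS] we take the method of following the closures along a line segment, and of excluding short cut vectors by counting. Encoding linear equations by a few flows in one network goes back to Itai [I]. Our use of three line directions is akin to Tutte's triangle dissections [T].

In Section 2 we state the main theorem and prove a general lower bound. Section 3 constructs the instances. Section 4 treats the cutting plane procedure of [HK2] and capacity constraints.

## 2. The Rank of $P(G,D)$

Our main result is the following.

**Theorem 2.** *There is a constant $\gamma>0$ with the following property. Let $C$ be a connected digraph with $k\ge3$ nodes, and let $m$ be sufficiently large in terms of $k$. Then there are instances $(G,D)$ with at most $m$ edges of each of the following kinds.*

- (i) *$G$ is bipartite, $D$ is a directed path with four arcs, and $\operatorname{rk}P(G,D)\ge\gamma m^2$.*
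- (ii) *$G$ is bipartite, $D$ consists of $C$ and at most three 2-cycles, and $\operatorname{rk}P(G,D)\ge\gamma m^2/\sqrt{\log m}$. If $k\ge5$, then $\operatorname{rk}P(G,D)\ge\gamma m^2$.*
- (iii) *$G$ need not be bipartite, $D$ consists of $C$ alone, and the bounds of* (ii) *hold.*
- (iv) *$G$ is bipartite, $D$ consists of three directed 3-cycles and four 2-cycles, and $\operatorname{rk}P(G,D)\ge\gamma m^2$.*

*In the bipartite instances all arcs of $D$ join jobs.*

The idea is as follows. A cut which makes quick progress near a certain point of the integer hull must give nearly equal costs to many matchings. This turns its coefficients into an approximate integer solution of a recurrence. We first choose a recurrence without such solutions of moderate size. Put $\theta:=1/100$.

**Lemma 3.** *Let $n$ be sufficiently large and let $J\subseteq\{1,\dots,n\}$ with $|J|\le\theta n/\log n$. There is a vector $b\in\{0,1\}^n$ such that no integers $N_0,\dots,N_n,\tau_0,\dots,\tau_n$ satisfy*

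$$\tau_0=N_0,\quad 1\le N_0\le2^{\theta n},\quad \sum_{i=1}^n r_i\le \frac{N_0}2,\quad \sum_{i\notin J}r_i\le\theta n,\quad r_i\le n^3\ \ (i\in J),\tag{4}$$

*where*

$$r_i:=|N_i-N_{i-1}|+|2\tau_i-\tau_{i-1}-b_iN_i|.\tag{5}$$

*Proof.* Consider the $2^{\lfloor n/2\rfloor}$ vectors $b$ which vanish at all odd indices. Suppose that $b$ has a solution of (4). Put $e_i:=N_i-N_{i-1}$ and $s_i:=2\tau_i-\tau_{i-1}-b_iN_i$. Then $N_0/2\le N_i\le3N_0/2$ for all $i$, and

$$2^n\tau_n=N_0+\sum_{i=1}^n2^{i-1}(b_iN_i+s_i).$$

In particular $|\tau_n|\le3N_0$.

The data $N_0,\tau_n,(e_i),(s_i)$ determine all $N_i$ and the sum $\sum 2^{i-1}b_iN_i$. They therefore determine $b$. Indeed, let $i$ be the last index at which two of our vectors differ. This index changes the sum by at least $2^{i-1}N_0/2$, while the earlier even indices together change it by less than $\frac13 2^{i-1}\cdot\frac32N_0$.

There are at most $7\cdot2^{2\theta n}$ choices for $(N_0,\tau_n)$. For the pairs $(e_i,s_i)$ with $i\in J$ there are at most $(2n^3+1)^{2|J|}\le n^{8|J|}\le2^{8\theta n}$ choices. With $q:=\lfloor\theta n\rfloor$, the number of choices for the other pairs is at most

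$$2^q\binom{2n+q}{q}\le(6\mathrm e/\theta)^{\theta n}\le2^{11\theta n}.$$

So at most $7\cdot2^{0.21n}<2^{\lfloor n/2\rfloor}$ of our vectors have a solution. $\square$

For the rest of this section fix $n$, $J$ and $b$ as in Lemma 3. Define $t_0,\dots,t_n\in(0,1]$ by

$$t_0:=1,\qquad 2t_i=t_{i-1}+b_i.$$

**Networks.** A *network* is a digraph without loops or parallel arcs whose nodes are *sources*, *sinks* and *inner nodes*. No arc enters a source or leaves a sink. Every node has a position in $\mathbb R^2$, and different nodes may have the same position.

A network defines a bipartite graph $G_0=(V_0,E_0)$ in the usual way. Each source is a worker and each sink is a job. Each inner node gives a worker and a job, joined by an *idle edge*. An arc $(p,q)$ gives an edge between the worker of $p$ and the job of $q$. A *path system* is a set of node-disjoint paths from sources to sinks. We identify it with the matching formed by its arcs and the idle edges of all unused inner nodes.

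Define three linear functions on the plane by

$$\pi_0(\xi,\eta):=-\xi,\qquad\pi_1(\xi,\eta):=0,\qquad\pi_2(\xi,\eta):=\eta.$$

The function $\pi_j$ is a largest of the three exactly on the cone $K_j$, where

$$K_0=\{\xi\le0,\ \xi+\eta\le0\},\quad K_1=\{\xi\ge0,\ \eta\le0\},\quad K_2=\{\eta\ge0,\ \xi+\eta\ge0\}.$$

The *displacement* of an edge $e\in E_0$ is the position of its job minus that of its worker. Let $\ell_e$ be the largest of the values of $\pi_0,\pi_1,\pi_2$ at this displacement. For every matching $M\subseteq E_0$ and every $j$,

$$\ell(M)\ \ge\sum_{\text{jobs }u\text{ covered by }M}\pi_j(u)\ -\sum_{\text{workers }v\text{ covered by }M}\pi_j(v).\tag{6}$$

Equality holds if all displacements in $M$ lie in $K_j$.

**Cells.** Let $z_1,\dots,z_n\in\mathbb Z^2$ be a *walk*, i.e., $\|z_{i+1}-z_i\|_1=1$ for all $i<n$. *Cell $i$* is the square $z_i+[0,2]^2$. Put

$$X_i:=\{0,\,1,\,2,\,t_{i-1},\,1+t_{i-1},\,t_i,\,1+t_i\},\qquad Z_i:=z_i+X_i\times X_i.$$

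Our networks have one inner node for every point of $Z_1\cup\dots\cup Z_n$.

Let $o_0:=(-1,-1)$, $o_1:=(1,-1)$ and $o_2:=(1,1)$. Let $O_j$ be the closed quadrant containing $o_j$, so that $O_j\subseteq K_j$. For every cell $i$ and every $j$ there are two further inner nodes: an *entry* $u_{ij}$ at $z_i+(1,1)-o_j$ and an *exit* $v_{ij}$ at $z_i+(1,1)+o_j$. The *$j$-passages* through cell $i$ are the paths

$$u_{ij}\to p\to v_{ij}\quad(p\in Z_i),\qquad u_{ij}\to p\to q\to v_{ij}\quad(p,q\in Z_i,\ 0\ne q-p\in K_j).$$

There are at most $49^2$ of them, and all their displacements lie in $K_j$. The network contains the arcs of all passages.

For $0\le i\le n$ choose $y_i\in\mathbb Z^2$ such that $y_i-z_i\in\{0,1\}^2$ if $i\ge1$, and $y_i-z_{i+1}\in\{0,1\}^2$ if $i<n$. For $s\in\{1,t_i\}$ let $\Delta_i(s)$ be the directed triangle

$$y_i+(0,s)\ \to\ y_i\ \to\ y_i+(s,0)\ \to\ y_i+(0,s).$$

Its nodes belong to both $Z_i$ and $Z_{i+1}$, as far as these are defined, and its arcs occur in passages.

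Now let $c$ be an integer cost vector on the edges. For an arc $(p,q)$ let $\hat c(p,q)$ be the cost of its edge, minus the cost of the idle edge of $q$ if $q$ is inner. The cost of a path system is the sum of $\hat c$ over its arcs plus the cost of all idle edges. Let $\rho_{ij}$ be the difference between the largest and the smallest $\hat c$-cost of a $j$-passage through cell $i$. Put

$$\rho_i:=\rho_{i0}+\rho_{i1}+\rho_{i2},\qquad N_i:=\hat c(\Delta_i(1)),\qquad\tau_i:=\hat c(\Delta_i(t_i)).\tag{7}$$

Note that $\tau_0=N_0$.

**Lemma 4.** *The numbers defined by* (5) *and* (7) *satisfy $r_i\le\kappa_0\rho_i$, where $\kappa_0$ is an absolute constant.*

*Proof.* Fix $i$ and use coordinates relative to $z_i$. Write $\approx$ for equality up to an absolute constant times $\rho_i$. Put $\varphi_j(p):=\hat c(u_{ij},p)$. Comparing the passage through $p$ and $q$ with the passage through $q$ alone gives

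$$\hat c(p,q)\approx\varphi_j(q)-\varphi_j(p)\qquad\text{if }0\neq q-p\in K_j.\tag{8}$$

Let $\Phi:=\varphi_1-\varphi_0$ and $\Psi:=\varphi_2-\varphi_1$. We have $(0,-1)\in K_0\cap K_1$, $(1,0)\in K_1\cap K_2$ and $(-1,1)\in K_0\cap K_2$. Hence (8) shows, for $p,q\in Z_i$:

- $\Phi(p)\approx\Phi(q)$ if $p$ and $q$ have the same first coordinate;
- $\Psi(p)\approx\Psi(q)$ if they have the same second coordinate;
- $(\Phi+\Psi)(p)\approx(\Phi+\Psi)(q)$ if they have the same coordinate sum.

Define $f(\xi):=\Phi(\xi,0)-\Phi(0,0)$ and $g(\eta):=\Psi(0,\eta)-\Psi(0,0)$ on $X_i$. Then $f(\xi)+g(\eta)\approx f(\xi')+g(\eta')$ whenever $\xi+\eta=\xi'+\eta'$. The points $(\xi,0)$ and $(0,\xi)$ give $f(\xi)\approx g(\xi)$. Thus $g(0)=0$ and

$$g(\xi)+g(\eta)\approx g(\xi')+g(\eta')\quad\text{for all }\xi,\eta,\xi',\eta'\in X_i\text{ with }\xi+\eta=\xi'+\eta'.\tag{9}$$

Consider one of the triangles $\Delta_{i-1}(s)$, $\Delta_i(s)$, with nodes $p=(\xi,\eta+s)$, $q=(\xi,\eta)$ and $p'=(\xi+s,\eta)$. Apply (8) with $j=1$ to $(p,q)$ and $(q,p')$, and with $j=2$ to $(p',p)$. The $\hat c$-cost of the triangle is

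$$\approx\Psi(p)-\Psi(p')\approx g(\eta+s)-g(\eta)\approx g(s).$$

So $N_{i-1}\approx g(1)\approx N_i$, $\tau_{i-1}\approx g(t_{i-1})$ and $\tau_i\approx g(t_i)$. Finally, (9) applied to $t_i+t_i=t_{i-1}+b_i$ yields $2g(t_i)\approx g(t_{i-1})+b_ig(1)$. $\square$

**Schemes.** A *scheme of type $j$* is a path system $\sigma$, together with a set $I_\sigma$ of pairwise disjoint cells, such that:

- all its displacements lie in $K_j$;
- it contains one $j$-passage through each cell of $I_\sigma$ and uses no other inner nodes.

A *variant* of $\sigma$ arises by replacing each of these passages by an arbitrary $j$-passage through the same cell. Since the cells are disjoint, variants are path systems. As matchings they cover the same nodes as $\sigma$, and by (6) they have the same value of $\ell$.

Given finitely many schemes with weights $\lambda_\sigma\ge0$ of sum one, the *load* of cell $i$ is

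$$\omega_i:=\min_{j\in\{0,1,2\}}\ \sum\{\lambda_\sigma:\sigma\text{ has type }j\text{ and }i\in I_\sigma\}.$$

A *degree polytope* of a graph is given by (1), (2) and further rational linear inequalities in the numbers $x(\delta(v))$. A *degree face* arises by requiring equality in some of the inequalities other than (1).

**Proposition 5.** *Let $n$ be sufficiently large. Suppose that $\omega_i\ge n^{-2}$ for all $i$, and $\omega_i\ge\omega>0$ for all $i\notin J$. Let $G=(V,E)$ contain $G_0$, and put $\ell_e:=0$ outside $E_0$. Let $P$ be a degree polytope of $G$ with a degree face $Q$ such that:*

- (a) *every given scheme $\sigma$ extends by a set $Y_\sigma\subseteq E\setminus E_0$ to an integer point of $Q$;*
- (b) *for some affine function $\beta$ of the numbers $x(\delta(v)\cap E_0)$, all integer points of $Q$ satisfy $\ell x\ge\beta(x)$, with equality at every $\sigma\cup Y_\sigma$.*

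*Then $\operatorname{rk}P\ge\gamma_0\,\omega n^2$ for an absolute constant $\gamma_0>0$.*

*Proof.* Choose $\sigma$ with probability $\lambda_\sigma$, choose a variant of $\sigma$ uniformly, and add $Y_\sigma$. The result is an integer point of $Q$ with $\ell x=\beta(x)$. Let $x^0\in P_I$ be its expectation.

Let $c\in\mathbb Z^E$, and let $\mu(c)$ be the minimum of $cx$ over $P_I$. The mean cost of the $j$-passages through cell $i$ exceeds their least cost by at least $\rho_{ij}/49^2$. So for a scheme $\sigma$ of type $j$, the mean cost of its extended variants exceeds $\mu(c)$ by at least $\sum_{i\in I_\sigma}\rho_{ij}/49^2$. Averaging over $\sigma$ and using Lemma 4, we get, with $\kappa:=49^2\kappa_0$,

$$\sum_{i=1}^n\omega_ir_i\le\kappa\,\bigl(cx^0-\mu(c)\bigr).\tag{10}$$

Let $d\in\mathbb Z^E$ be $-1$ on the three arcs of $\Delta_0(1)$, $+1$ on the idle edges of its three nodes, and $0$ elsewhere. Put $x(\varepsilon):=x^0+\varepsilon d$. Then $cd=-N_0$ and $\ell d=-1$. Adding $\varepsilon d$ changes no degree, either in $E$ or in $E_0$.

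On each of the three arcs $x^0$ is at least $\omega_1/49^2\ge n^{-3}$. Hence $x(\varepsilon)\in Q$ for $0<\varepsilon\le n^{-3}$. These points violate $\ell x\ge\beta(x)$, so they are not in $Q_I$. Since $Q$ is a face of $P$, they are not in $P_I$.

Put $\Gamma:=\theta\omega n/\kappa$ and $\varepsilon_t:=n^{-3}(1+1/\Gamma)^{-t}$. We may assume $\kappa\ge1$, so that $\Gamma\le n$. For $t\le\Gamma\theta n/2$ and large $n$,

$$\varepsilon_t\ge n^{-3}\mathrm e^{-\theta n/2}\ge\Gamma\,2^{-\theta n}.\tag{11}$$

We show by induction that $x(\varepsilon_t)\in P^{(t)}$ for all these $t$. This gives $\operatorname{rk}P\ge\Gamma\theta n/2$, as required.

The case $t=0$ has been settled. Suppose that $x(\varepsilon_{t-1})\in P^{(t-1)}$ but $x(\varepsilon_t)\notin P^{(t)}$. Then some $c\in\mathbb Z^E$ satisfies

$$cx(\varepsilon_t)<\Bigl\lceil\min_{y\in P^{(t-1)}}cy\Bigr\rceil.$$

The right-hand side is at most $\mu(c)$ and less than $cx(\varepsilon_{t-1})+1$. We have $cx(\varepsilon)=cx^0-\varepsilon N_0$ and $\varepsilon_{t-1}-\varepsilon_t=\varepsilon_t/\Gamma$. The two bounds therefore yield

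$$0\le cx^0-\mu(c)<\varepsilon_tN_0<\Gamma.$$

Thus $N_0\ge1$, and $N_0\le2^{\theta n}$ by (11). By (10),

$$\sum_i\omega_ir_i<\kappa\varepsilon_tN_0<\theta\omega n.$$

The first inequality gives $\sum_ir_i\le n^2\kappa n^{-3}N_0\le N_0/2$. The second gives $\sum_{i\notin J}r_i\le\theta n$, and $r_i\le n^3$ for all $i$. So the integers in (7) satisfy (4), contrary to the choice of $b$. $\square$

## 3. Construction of the Instances

We need schemes which give the cells large loads but differ in only a bounded number of their sources and sinks. We build two networks, distinguished by a parameter $w\in\{2,3\}$. The walk and the set $J$ will not depend on $b$, so $b$ can afterwards be chosen by Lemma 3.

Let $h$ be large, let $L$ be a positive integer, and write $\bar\imath:=\max\{i,0\}$. The sources and sinks are as follows:

- sources $S_i$ at $L(\bar\imath,\,i+w)$ for $-w\le i\le h$;
- sinks $T_i$ at $L(\bar\imath,\,\bar\imath)$ for $-w-1\le i\le h+w+1$;
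- a source $S_*$ at $L(h+w+1,\,h+w+1)$;
- for $w=2$ only, a sink $T_*$ at $L(h+3,\,0)$.

We use the following *pairings* of sources with sinks.

- *Type 0:* $(S_i,T_i)$ for all $i$, and $(S_*,T_{-w-1})$.
- *Type 2:* $(S_i,T_{i+w})$ for $i>-w$, and $(S_{-w},T_{h+w+1})$.
- *Type 1 for $w=3$, with shift $s\in\{1,2\}$:* $(S_i,T_{i+s})$ for all $i$.
- *Type 1 for $w=2$, with index $0\le l\le h$:* $(S_i,T_{i+1})$ for $i<l$, the pair $(S_l,T_*)$, and $(S_i,T_i)$ for $i>l$.

For $0\le s\le w$ the vector from $S_i$ to $T_{i+s}$ lies in $O_1$. It is vertical for $s=0$ and horizontal for $s=w$. Hence in a pairing of type $j$ every vector from a source to its sink lies in $O_j$.

The *box* of a pair is the axis-parallel rectangle which has the source and the sink as opposite corners. In types 0 and 2 the last pair has the box $[0,L(h+w+1)]^2$. We call it the *long pair*. Its box will contain all cells.

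Take a pairing of type $j$ and a set of pairwise disjoint cells, each assigned to a pair whose box contains it. Suppose that the cells assigned to each pair can be ordered so that consecutive cells $i,i'$ satisfy

$$z_{i'}-z_i\in2o_j+O_j.\tag{12}$$

Join each source to its sink by a path through $j$-passages of its cells, in this order, or by a single arc if it has no cells. All connecting arcs have displacements in $O_j$, so we obtain a scheme of type $j$. The connecting arcs of the schemes below complete the network.

**The network for $w=3$.** Let $L:=2$, $n:=4h$ and $J:=\emptyset$. For $i=0,\dots,h-1$ the walk visits

$$(2i,2i+2),\quad(2i,2i+3),\quad(2i,2i+4),\quad(2i+1,2i+4).$$

The first three of these cells lie in the box $[2i,2i+2]\times[2i+2,2i+6]$ of $(S_i,T_{i+1})$. The fourth lies in the box $[2i,2i+4]\times[2i+4,2i+6]$ of $(S_i,T_{i+2})$.

Divide the cells into eight classes according to their place in the walk modulo 8. Cells of one class differ by multiples of $(4,4)$ and are therefore disjoint. Each class gives schemes of types 0 and 2, by assigning all its cells to the long pair. It also gives a scheme of type 1, with shift 1 or 2 and at most one cell per pair. With equal weights on these 24 schemes, every load equals

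$$\omega=1/24.\tag{13}$$

**The network for $w=2$.** Let $L:=2\lceil10\sqrt{\log h}\,\rceil$. For $0\le i<h$ the box of $(S_i,T_{i+1})$ is the square $R_i:=L(i,i+1)+[0,L]^2$. The walk passes through $R_0,\dots,R_{h-1}$ in turn. In $R_i$ it visits the points

$$L(i,i+1)+(\xi,\eta),\qquad \xi,\eta\in\{0,\dots,L-2\},$$

row by row in alternating directions. It starts at $(\xi,\eta)=(0,0)$ and, as $L-1$ is odd, ends at $(L-2,L-2)$. These cells lie in $R_i$. Between $R_i$ and $R_{i+1}$, whose common corner is $p=L(i+1,i+2)$, the walk visits

$$p+(-1,-2),\quad p+(0,-2),\quad p+(0,-1).\tag{14}$$

Let $J$ be the set of the cells (14). We have $h(L-1)^2\le n\le hL^2$. For large $h$ this gives $(L-1)^2\ge361\log h\ge300\log n$. Hence $|J|\le3h\le\theta n/\log n$.

For types 0 and 2, classify the cells outside $J$ by $(i\bmod2,\ \xi\bmod3,\ \xi-\eta)$. Within one $R_i$, the cells of a class differ by multiples of $(3,3)$. A cell of the class in a later square lies at least $L+2$ further in both coordinates. So the cells of a class are disjoint and can be ordered to satisfy (12). We assign them to the long pair.

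For type 1, classify the same cells by $(i\bmod2,\ \xi\bmod3,\ \xi+\eta)$. Use the pairing with index $l=h$, and assign the cells in $R_i$ to $(S_i,T_{i+1})$. Within $R_i$ the cells of a class differ by multiples of $(3,-3)$, so again each class gives a scheme. Altogether we have at most $36L$ schemes. They share the weight $1/2$ equally.

Every cell of $J$ gets three schemes of its own, one of each type. For types 0 and 2 use the long pair. For type 1 note that the first two cells in (14) lie in the box of $(S_i,T_*)$, and the third lies in the box of $(S_{i+1},T_*)$. These at most $3n$ schemes share the remaining weight equally. For large $h$ all loads are at least $n^{-2}$, and those outside $J$ are at least

$$\omega=\frac1{72L}=\Omega\bigl(1/\sqrt{\log n}\bigr).\tag{15}$$

Both networks have $O(n)$ nodes and arcs. Indeed, every cell contributes a bounded number, and there are $O(h)$ arcs from sources to sinks. A scheme $\sigma$ needs at most $2|I_\sigma|$ other connecting arcs, and $\sum_\sigma|I_\sigma|=3n$.

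**Patterns.** Write $F_s:=T_{h+s}$ for $1\le s\le w+1$. These nodes, $S_*$ and (for $w=2$) $T_*$ are the *terminals*. The sinks $T_i$ with $i\le0$ lie at the origin. All remaining nodes of $G_0$ are called *compulsory*.

The *pattern* of a matching $M$ in a supergraph of $G_0$ is the set of terminals covered by $M\cap E_0$. The following patterns are *admissible*.

| | type 0 | type 1 | type 2 |
|---|---|---|---|
| $w=2$ | $\{S_*\}$ | $\{T_*\}$ | $\{F_1,F_2,F_3\}$ |
| $w=3$ | $\{S_*\}$ | $\emptyset$, $\{F_1\}$, $\{F_1,F_2\}$, $\{F_1,F_2,F_3\}$ | $\{F_1,F_2,F_3,F_4\}$ |

Each of our schemes covers all compulsory nodes and has an admissible pattern of its own type.

**Lemma 6.** *Suppose that condition* (a) *of Proposition 5 holds. Suppose also that, for every integer point $M$ of $Q$, the matching $M\cap E_0$ covers all compulsory nodes and has an admissible pattern. Then condition* (b) *holds.*

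*Proof.* Apply (6) to $M\cap E_0$, with $j$ the type of its pattern. Since $\pi_j$ vanishes at the origin, the right-hand side depends only on the pattern. Our schemes attain it.

For each $w$ the incidence vectors of the admissible patterns are affinely independent. So some affine function of the numbers $x(\delta(v)\cap E_0)$, $v$ a terminal, takes the required value at every admissible pattern. $\square$

*Proof of Theorem 2.* In each case we extend $G_0$ to a graph $G$ and specify $D$ and a degree face $Q$ of $P(G,D)$. A node is *saturated* if $Q$ requires equality in (2) for it. The compulsory nodes and $S_*$ are always saturated. No new edge meets a compulsory node. It then suffices to check that only admissible patterns occur and that the schemes extend.

(i) Take $w=3$. Add a job $a_1$ adjacent to $S_*$, and let $D$ be the path

$$F_4\to F_3\to F_2\to F_1\to a_1.$$

If $a_1$ is unmatched, the pattern is $\{S_*\}$. Otherwise it is $\{F_1,\dots,F_s\}$ for some $0\le s\le4$. Schemes of type 0 need no extension. The others are extended by the edge $S_*a_1$.

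(ii) We place $C$ on three or five specified jobs. Each further node of $C$ is a new job adjacent only to a private new worker, which is not saturated. On $Q$ we require equality in (3) for all arcs of $C$. As $C$ is connected, its nodes are then all matched or all unmatched.

For $k\in\{3,4\}$ take $w=2$. Add jobs $a_1,a_2$ adjacent to $S_*$. Place $C$ on $a_1,F_1,F_2$, and place 2-cycles on

$$\{a_2,T_*\},\qquad\{T_{-3},T_{-2}\},\qquad\{T_{-1},T_0\}.$$

Disregard the private workers and their jobs. All other workers are saturated, and they outnumber the compulsory jobs by four. So exactly four other jobs are matched. The 2-cycles contribute an even number of these. Hence $F_3$ is matched if and only if $a_1,F_1,F_2$ are.

Now $S_*$ is matched within $E_0$, or to $a_2$, or to $a_1$. The pattern is $\{S_*\}$, $\{T_*\}$ or $\{F_1,F_2,F_3\}$, respectively. Of the sinks at the origin, the schemes of types 0, 1, 2 cover all four, exactly $T_{-1}$ and $T_0$, and none. They are extended by nothing, by $S_*a_2$, and by $S_*a_1$ together with the private edges, respectively.

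For $k\ge5$ take $w=3$. Add jobs $a_1,\dots,a_6$ and saturated workers $v_1,v_2,v_3$, and saturate $F_1$. The new edges join

$$S_*\text{ to }a_1,a_2;\qquad v_1\text{ to }a_3,a_4,F_1;\qquad v_2\text{ to }a_5,F_3;\qquad v_3\text{ to }a_6,F_4.$$

Place $C$ on $a_1,a_3,F_2,F_3,F_4$, and place 2-cycles on $\{a_2,a_4\}$ and $\{a_5,a_6\}$. Apart from the private edges, there are exactly four possibilities.

| nodes of $C$ | new edges used | pattern |
|---|---|---|
| unmatched | $v_1F_1,\ v_2a_5,\ v_3a_6$ | $\{S_*\}$ |
| unmatched | $S_*a_2,\ v_1a_4,\ v_2a_5,\ v_3a_6$ | $\{F_1\}$ |
| matched | $S_*a_1,\ v_1a_3,\ v_2F_3,\ v_3F_4$ | $\{F_1,F_2\}$ |
| matched | $S_*a_1,\ v_1a_3,\ v_2a_5,\ v_3a_6$ | $\{F_1,F_2,F_3,F_4\}$ |

These are the patterns of our schemes, and the table gives the extensions.

(iii) We use the auxiliary graph of [HK1], [HK2]. In the instances of (ii), delete each of the added 2-cycles from $D$, join its two nodes by a new edge, and saturate both. Then either both nodes are covered by old edges or neither is. The possible sets $M\cap E_0$ are unchanged.

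(iv) Start from the instance of (ii) with $k=5$. Using new jobs $p_1,q_1,p_2,q_2$, replace $C$ by directed 3-cycles on

$$\{a_1,a_3,p_1\},\qquad\{q_1,F_2,p_2\},\qquad\{q_2,F_3,F_4\}.$$

For $s=1,2$ add jobs $p_s',q_s'$ forming a 2-cycle of $D$. Add one saturated worker adjacent to $p_s,p_s'$ and another adjacent to $q_s,q_s'$. Then $p_s$ is matched if and only if $q_s$ is. So the three 3-cycles act together as $C$ did, and the possible sets $M\cap E_0$ are again unchanged.

In all cases Lemma 6 and Proposition 5 apply. By (13) and (15) the rank is $\Omega(n^2)$ for $w=3$ and $\Omega(n^2/\sqrt{\log n})$ for $w=2$. The graph $G$ has at most $\kappa_1n+k$ edges, for an absolute constant $\kappa_1$. Choose the largest $h$ with $\kappa_1n+k\le m$. Increasing $h$ by one multiplies $n$ by a bounded factor, so $n=\Theta(m)$. $\square$

## 4. Consequences for the Cutting Plane Approach

The procedure of [HK2] strengthens $P(G,D)$ by the MS-blossom inequalities of subdigraphs $D'$ with $k(D')\le2$, and branches when none is violated. The best relaxation available to it before branching is

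$$P^+(G,D):=P(G,D)\cap\bigcap_{D'}MSM(G,D'),$$

where $D'$ runs over all such spanning subdigraphs of $D$. On our smallest digraphs, one branching step achieves what takes quadratically, or almost quadratically, many rounds of Chvátal–Gomory cuts.

**Corollary 7.** *We have $\operatorname{rk}P^+(G,D)\ge\operatorname{rk}P(G,D)-1$. In Theorem 2*(i), *and in Theorem 2*(ii) *and* (iii) *with $k=3$, there is a node $v$ such that the two faces $x(\delta(v))=0$ and $x(\delta(v))=1$ of $P^+(G,D)$ are integral.*

*Proof.* Theorem 1(i) gives $P(G,D)'\subseteq P^+(G,D)\subseteq P(G,D)$. This implies the first statement.

Let $v$ be the middle node of the path, or any node of $C$. Deleting the arcs at $v$ leaves a digraph $D'$ with $k(D')\le2$. Fix $x(\delta(v))$ at 0 or 1. Each deleted constraint then either becomes redundant or fixes the degree of a neighbor at 0 or 1. So the corresponding face of $P(G,D)\cap MSM(G,D')$ is a face of $MSM(G,D')$. Its vertices are MS-matchings with respect to $D$, so it coincides with the face of $P^+(G,D)$. $\square$

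The application in [HK2] is the *capacity-constrained 2-MS-matching problem* (CC2MSM). Here $G$ is bipartite, $k(D)\le2$, and there are disjoint sets of jobs, each with an upper bound on the number of its matched nodes. The relaxation consists of (1)–(3) and these capacity constraints. The smallest nontrivial capacity constraint already has the same effect as a component with three nodes.

**Theorem 8.** *For all sufficiently large $m$ there are instances of CC2MSM with at most $m$ edges of the following kinds. Every capacity set has two nodes and capacity one.*

- (i) *There is one capacity set, $D$ consists of five 2-cycles, and the relaxation has rank $\Omega(m^2/\sqrt{\log m})$.*
- (ii) *There are three capacity sets, $D$ consists of ten 2-cycles, and the relaxation has rank $\Omega(m^2)$.*

*The bounds remain valid after all MS-blossom inequalities are added.*

*Proof.* Start from Theorem 2(ii), with $C$ a directed 3-cycle, or from Theorem 2(iv). For each 3-cycle, say on the jobs $u_1,u_2,u_3$, add two jobs $u_4,u_5$ and a saturated worker adjacent to both. Replace the 3-cycle by 2-cycles on $\{u_1,u_2\}$ and $\{u_3,u_4\}$ and the capacity constraint

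$$x(\delta(u_1))+x(\delta(u_5))\le1.$$

Require equality in this constraint on $Q$. Then $u_1$ is matched if and only if $u_5$ is not, which holds if and only if $u_4$ is matched. So $u_1,u_2,u_3$ are matched together or not at all, and the possible sets $M\cap E_0$ are unchanged.

The relaxation is a degree polytope, so Lemma 6 and Proposition 5 apply as before. The MS-blossom inequalities hold on its first closure, so adding them lowers the rank by at most one. $\square$

These are worst-case results with small constants, and the vector $b$ is obtained by counting. They do not conflict with the good practical experience reported in [HK2].

Let $D$ consist of one fixed connected digraph with $k$ nodes, and let $G$ range over all graphs with at most $m$ edges. By Theorems 1 and 2 the largest rank of $P(G,D)$ is at most one for $k\le2$ and is $\Theta(m^2)$ for $k\ge5$. For $k=3,4$ it lies between $\Omega(m^2/\sqrt{\log m})$ and $O(m^2)$. We do not know whether the factor $\sqrt{\log m}$ can be removed.
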